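# The Critical Depth of the CLT for Polynomial GNNs on Geometric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the embeddings $A^kX$ of a $k$-layer polynomial GNN on a sparse random geometric graph in dimension $d$, letting the depth grow with the average degree $\nu\to\infty$. We prove that their centered and scaled empirical distribution approaches a Gaussian mixture with explicit covariances. For every $d\neq4$ we also find the depth at which this stops being true. If $d\le 3$, graph noise accumulates across layers and the critical depth is $\nu^{2/(4-d)}$. If $d\ge5$, the noise stays of order $\nu^{-1/2}$ up to depth $\exp((I_d/d+o(1))\nu)$, where $I_d$ solves a variational problem. Past that depth, rare dense clusters take over, and the accuracy of a linear classifier can fall from one to chance. For $d=4$ we give bounds that do not match. The proof is an induction on depth, and it reaches depths at which the moments no longer describe the distribution.

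## 1 Introduction

A polynomial graph neural network (Poly-GNN) with $k$ layers maps node features $X$ to embeddings $A^kX$, where $A$ is the adjacency matrix. Vinas and Amini [1] proved that on a block model, for fixed $k$ and growing average degree $\nu$, these embeddings are asymptotically a Gaussian mixture. They then studied oversmoothing by increasing $k$ in the limiting formulas.

Two questions remain. The first, which they list as open, is whether such a central limit theorem (CLT) holds on graphs that are not community-based. The second is how deep the network can be before the Gaussian description becomes wrong. A fixed-depth limit cannot answer this.

We address both questions for random geometric graphs, the standard model for graphs built from point clouds. In a block model, only the last aggregation contributes to the leading noise. In a geometric graph, every layer revisits the same neighborhood and meets the same fluctuations in node density. How these contributions add up depends on the dimension.

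### 1.1 Overview of Our Contributions

Theorem 1 is a Gaussian mixture CLT at growing depth, and Theorem 2 shows where it fails.

| Dimension | Relative variance at depth $k$ | The CLT holds if | The CLT fails if |
|---|---|---|---|
| $d\le3$ | $\asymp k^{2-d/2}/\nu$ | $k=o(\nu^{2/(4-d)})$ | $k\sim t\nu^{2/(4-d)}$, for any small $t>0$ |
| $d=4$ | $\asymp\log(k+1)/\nu$ | $\log k=o(\sqrt\nu)$ | $\log k\sim c\nu$ with $c>I_4/4$ |
| $d\ge5$ | $\asymp1/\nu$ | $\log k\le c\nu$ with $c<I_d/d$ | $\log k\sim c\nu$ with $c>I_d/d$ |

The degree may grow arbitrarily slowly. Section 4 gives the consequences for covariance collapse and classification.

**Previous Literature.** The closest results are the fixed-depth CLT of [1] and the signal-to-noise bounds of [2], both proved by counting walks in moment expansions. Depth effects on block models are analyzed in [3, 4, 5], and mean aggregation on latent-position graphs in [6]. Classical CLTs for geometric graphs concern subgraph counts of fixed size [7].

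Degree fluctuations act as a random potential, so our problem is a relative of the parabolic Anderson model [10]. The exponent $2/(4-d)$ agrees with the scaling of the white-noise Anderson Hamiltonian [11]. Gu and Bal [12] derived fluctuation limits for a continuum equation on the time scale that corresponds here to $k\asymp\nu$. Merkl and Wüthrich [13] found a variational phase transition for $d\ge4$ in the principal eigenvalue of a weak Poisson potential. Eigenvector localization has been studied numerically on geometric graphs [8], and a transition at the spectral edge is known for one-dimensional band graphs [9]. We know of no earlier result giving the law of the embeddings up to a sharp critical depth on geometric graphs.

## 2 Preliminaries and Model Setup

### 2.1 Geometric Graph Model

The nodes $x_i$ form a Poisson process of intensity $n$ on the unit torus $(\mathbb R/\mathbb Z)^d$, with $d$ fixed. Set
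$$A_{ij}=\mathbb 1\{0<|x_i-x_j|\le\varepsilon_n\},\qquad \nu=\nu_n=n\omega_d\varepsilon_n^d,$$
where $\omega_d$ is the volume of the unit ball.

The torus is partitioned into fixed regions $D_1,\dots,D_L$ with volumes $\pi_\ell>0$ and boundaries of measure zero. Node $i$ has label $z_i=\ell$ if $x_i\in D_\ell$. Given the nodes, the features $X_i\in\mathbb R^q$ are independent, with a law that depends only on the label.

### 2.2 Poly-GNNs and Feature Definitions

The embeddings are the rows $\phi_i^{(k)}$ of $A^kX$. Let $r_0=\omega_d^{-1/d}$ and $K(x)=\mathbb 1\{0<|x|\le r_0\}$, a probability density on $\mathbb R^d$. Write $K_j$ for its $j$-fold convolution, and put
$$G_k=\sum_{j=1}^kK_j,\qquad \sigma_k^2=\frac1\nu\int G_k^2,\qquad \gamma_k=\frac{\int K_k^2}{\int G_k^2}.$$
We use the standard estimates $K_j(x)\le Cj^{-d/2}e^{-c|x|^2/j}$ and $K_j(0)\asymp j^{-d/2}$ for $j\ge2$. They give
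$$\nu\sigma_k^2\asymp\sum_{i,j\le k}(i+j)^{-d/2}\asymp\sum_{j\le k}j^{1-d/2},\tag{1}$$
which accounts for the second column of the table.

Take a Poisson process of intensity $\nu$ on $\mathbb R^d$ with connection radius $r_0$, and add a node at the origin. Let $W_k$ be the number of walks of length $k$ from that node, and let $b_k$ be a median of $W_k$. The centered and scaled features are
$$\xi_i^{(k)}=\sigma_k^{-1}\big(\phi_i^{(k)}/b_k-M_{z_i}\big),$$
where $M_\ell$ is the feature mean in class $\ell$.

### 2.3 Assumptions

**Assumption 1 (Degree Growth).** $\nu_n\to\infty$.

**Assumption 2 (Large Graph).** The depth $k=k_n\ge1$ satisfies $k_n\varepsilon_n\to0$. That is, each embedding sees a vanishing fraction of the graph.

**Assumption 3 (Features).** The feature law of class $\ell$ is fixed, with mean $M_\ell$ and finite covariance $\Gamma_\ell$.

### 2.4 The Cost of a Trap

For bounded $\rho:\mathbb R^d\to[0,\infty)$, let $\Lambda[\rho]$ be the norm on $L^2(\mathbb R^d)$ of the kernel $\sqrt{\rho(x)}K(x-y)\sqrt{\rho(y)}$. This is the growth rate of walk counts, relative to $\nu$, when the node density is $\nu\rho$. In particular $\Lambda[1]=1$.

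Call $\rho$ *admissible* if it equals one outside a compact set, and a *trap* if in addition $\Lambda[\rho]>1$. Define
$$\operatorname{Ent}(\rho)=\int(\rho\log\rho-\rho+1),\qquad I_d=\inf\{\operatorname{Ent}(\rho):\rho\text{ is a trap}\}.$$
A high enough density on a small ball is a trap, so $I_d<\infty$. Lemma 4 shows that $I_d>0$ for $d\ge5$.

## 3 Asymptotic Distribution of Deep Poly-GNN Embeddings

### 3.1 Main Theorems

**Theorem 1 (CLT up to the Critical Depth).** *Let Assumptions 1–3 hold, and suppose that*
$$k=o(\nu^{2/(4-d)})\ \text{ if }d\le3,\qquad \log k=o(\sqrt\nu)\ \text{ if }d=4,\qquad \limsup\frac{\log k}{\nu}<\frac{I_d}{d}\ \text{ if }d\ge5.$$
*Then the bounded-Lipschitz distance between the empirical distribution of $(z_i,\xi_i^{(k)})$ and*
$$\sum_{\ell=1}^L\pi_\ell\,\delta_\ell\otimes N(0,\Sigma_{\ell,k}),\qquad \Sigma_{\ell,k}=M_\ell M_\ell^T+\gamma_k\Gamma_\ell,$$
*tends to zero in probability.*

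**Theorem 2 (Sharpness).** *Let Assumptions 1–2 hold, and let $X_i=1$ for all $i$.*

*(a) For $d\le3$ there is $t_0>0$ with the following property. If $k/\nu^{2/(4-d)}\to t\in(0,t_0)$, then no deterministic centering and scaling makes the empirical distribution of $\phi_i^{(k)}$ converge in probability to $N(0,1)$.*

*(b) Let $d\ge4$ and $\nu^{-1}\log k\to c_*\in(I_d/d,\infty)$. Then for every fixed $D>1$,*
$$\sup_{b>0}\ \frac1n\,\#\{i:b\le\phi_i^{(k)}\le Db\}\to0\quad\text{in probability}.$$

In case (b) even the law of large numbers fails, since the embeddings spread over unboundedly many orders of magnitude.

### 3.2 Proof Outline and Key Steps

**Step 1: Comparable walk counts imply diffusion.** Suppose walk counts are comparable across the graph up to depth $J$. A weighted sum of them is then a positive supersolution, a finite-depth version of the landscape function of [15]. It lets us run Nash's argument [14] without knowing the growth rate of the walk counts (Lemma 1).

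**Step 2: Diffusion implies comparable walk counts.** When walks spread out, no small set of nodes has much influence. Talagrand's inequality [16, 17] then makes the counts concentrate, which restores the hypothesis of Step 1 at greater depth (Proposition 1). For $d\ge5$ this induction must tolerate empty regions and nearly critical traps.

**Step 3: Linearization.** We truncate the walk count by deleting nodes, in the spirit of [18]. The Poincaré inequality shows that the result is close to a linear statistic (Proposition 2).

**Step 4: Failure.** At depth $e^{c\nu}$ with $c>I_d/d$, every typical node can reach a trap. An entropy inequality for walks (Lemma 2), related to the near log-convexity theorem of [21], turns the faster growth in depth into variation across nodes.

## 4 Implications for Classification and GNN Oversmoothing

### 4.1 Noise Accumulation and Covariance Collapse

On block models, the signal-to-noise ratio has order $\sqrt\nu$ at every fixed depth [2]. Here it has order $1/\sigma_k$. For $d\le3$ this decays polynomially in $k$, even though the class means remain separated.

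The covariance still collapses to rank one, but at the polynomial rate $\gamma_k$, which is of order $k^{-2}$ for $d\le3$ and $k^{-d/2}$ for $d\ge5$. Each class collapses onto its own mean direction, whereas in [1] all classes share one direction.

### 4.2 An All-or-Nothing Transition

**Corollary 1.** *Let Assumptions 1–2 hold, with $d\ge5$, $L=2$ and $X_i=M_{z_i}$ for scalars $0<M_1<M_2$. Suppose $\nu^{-1}\log k\to c_*<\infty$. The best accuracy of a threshold rule on $\phi_i^{(k)}$ tends in probability to $1$ if $c_*<I_d/d$, and to $\max(\pi_1,\pi_2)$ if $c_*>I_d/d$.*

*Proof.* The first case follows from Theorem 1. In the second, Appendix A.1 shows that the empirical distribution function of class $\ell$ is uniformly close to that of $M_\ell W_k$. By (8) below, these two functions differ by $o(1)$ uniformly. ∎

### 4.3 Why Moments Do Not Suffice

With probability at least $e^{-C\nu}$, the origin lies in a clique with $2\nu$ other nodes. Hence $\mathbb EW_k\ge e^{-C\nu}(2\nu)^k$. In the range of Theorem 1, however, the bounds of Appendix D give $b_k\le((1+o(1))\nu)^k$ as $k\to\infty$. So once $k\gg\nu$, the mean is exponentially larger than the median. This is why we normalize by a median and use weak convergence in place of the Wasserstein distance of [1].

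## 5 Conclusion

The Gaussian mixture description of Poly-GNN embeddings extends to geometric graphs, and the dimension determines how many layers it survives. Three questions are left open. For $d=4$, (1) suggests that the true range is $\log k=o(\nu)$, but we prove only $\log k=o(\sqrt\nu)$. For $d\le3$, we locate the first failure of the CLT but do not describe the law at greater depths. Nonlinear activations are not covered.

## References

[1] L. Vinas and A. A. Amini. A CLT for polynomial GNNs on community-based graphs. *NeurIPS*, 2025.

[2] L. Vinas and A. A. Amini. Sharp bounds for Poly-GNNs and the effect of graph noise. arXiv:2407.19567.

[3] X. Wu, Z. Chen, W. Wang and A. Jadbabaie. A non-asymptotic analysis of oversmoothing in graph neural networks. *ICLR*, 2023.

[4] R. Wang, A. Baranwal and K. Fountoulakis. Analysis of corrected graph convolutions. arXiv:2405.13987.

[5] Q. Chen, W. Li, M. Qin and J. Hou. A spectral theory of normalized corrected GNN propagation. arXiv:2606.23572.

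[6] N. Keriven. Not too little, not too much: a theoretical analysis of graph (over)smoothing. arXiv:2205.12156.

[7] M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.

[8] L. Schaefer and B. Drossel. The different localisation properties of the eigenmodes of the Laplacian and adjacency matrix of 2D random geometric graphs. arXiv:2603.29611.

[9] An $n^{3/5}$ localization-delocalization transition at the upper spectral edge of band random graphs. arXiv:2612.22704.

[10] W. König. *The Parabolic Anderson Model*. Birkhäuser, 2016.

[11] C. Labbé. The continuous Anderson Hamiltonian in $d\le3$. *J. Funct. Anal.* 277, 2019.

[12] Y. Gu and G. Bal. Fluctuations of parabolic equations with large random potentials. *Stoch. PDE: Anal. Comp.* 3, 2015.

[13] F. Merkl and M. V. Wüthrich. Phase transition of the principal Dirichlet eigenvalue in a scaled Poissonian potential. *Probab. Theory Related Fields* 119, 2001.

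[14] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 1958.

[15] M. Filoche and S. Mayboroda. Universal mechanism for Anderson and weak localization. *PNAS* 109, 2012.

[16] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.

[17] M. Reitzner. Poisson point processes: large deviation inequalities for the convex distance. *Electron. Commun. Probab.* 18, 2013.

[18] S. Janson and A. Ruciński. The deletion method for upper tail estimates. *Combinatorica* 24, 2004.

[19] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[20] T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.* 109, 1985.

[21] M. Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. *FOCS*, 2018.

## A Detailed Proofs of Main Theorems

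**Notation.** We rescale space so that the connection radius is $r_0$. The nodes form a Poisson process $\eta$ of intensity $\nu$, either on $\mathbb R^d$ or on an auxiliary torus of side $R$. Put $\mu=\nu^{-1}\sum_{y\in\eta}\delta_y$. For every point $x$, whether or not it is a node, define
$$Tf(x)=\int K(x-y)f(y)\,\mu(dy),\qquad u_j=T^j1.$$
On the nodes, $T=A/\nu$. We write:

- $T_j(x,y)$ for the symmetric kernel of $T^j$ with respect to $\mu$;
- $\Lambda(Q)$ for the norm of $T$ restricted to the nodes in a set $Q$;
- $m_j$ for a median of $u_j(0)$ on the torus.

Unmarked norms and inner products are those of $L^2(\mu)$. Constants $c,C$ do not depend on $\nu,k,R$. We always take $\nu$ large, and "w.h.p." means with probability tending to one.

**Cells.** Tile space by *cells* of side $r_0/(2\sqrt d)$, rounding $R$ to a multiple of this length. Distinct nodes in the same cell or in touching cells are adjacent.

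Subdivide the cells into *fine cells* of side $\delta$, and let $\rho_\eta$ be the density obtained by averaging $\mu$ over each fine cell. Sharing each nonempty fine cell equally among its nodes defines a map $\tau$ that pushes $\rho_\eta\,dx$ forward to $\mu$.

Let $K_+$ and $K_-$ be the indicators of $\{|x|\le r_0+2\delta\sqrt d\}$ and $\{2\delta\sqrt d<|x|\le r_0-2\delta\sqrt d\}$. If $x$ and $y$ are moved within their fine cells, the value of $K(x-y)$ stays between the original values of $K_-(x-y)$ and $K_+(x-y)$. Put $\varpi=\|(K_+-K_-)*\rho_\eta\|_\infty$. For $x,x'$ in one fine cell and any union of cells $Q$,
$$|Tf(x)-Tf(x')|\le\varpi\|f\|_\infty,\qquad |\Lambda(Q)-\Lambda[\rho_\eta1_Q]|\le\varpi.\tag{2}$$
The second bound is the Schur test applied to $K(\tau x-\tau y)-K(x-y)$.

**Shells.** Given an integer $n_1$, put $\theta=\lceil2\sqrt d\rceil$ and $N_1=(n_1+2)\theta$. A *window* is a cube with $4N_1$ cells per side. Fix a product partition into *blocks* whose sides have between $N_1$ and $2N_1$ cells.

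Suppose some cells are marked bad, at most $n_1$ in each window. Among the first $n_1+1$ nested layers of thickness $\theta$ cells around a block $B$, one contains no bad cell. Call it the *shell* $S_B$, and let $\hat B\supseteq B$ be the box it encloses. Every edge leaving $\hat B$ ends in $S_B$.

For $d\ge2$, each shell is connected. The shells of blocks $B,B'$ sharing a face touch, because the connected surface $\partial\hat B$ has points both in and outside the closure of $\hat B'$.

**Definition 1.** A configuration on the torus is *tame to depth $J$*, with constants $n_1,C_0$, if its cells can be marked good or bad so that:

1. Every cell has $\mu$-mass at most $C_0$, and every good cell has mass at least $1/C_0$.
2. On good cells, $u_j\ge\|u_j\|_\infty/C_0$ for all $j\le J$.
3. Either no cell is bad, or $d\ge2$ and every window $Q$ has at most $n_1$ bad cells and satisfies $\Lambda(Q)\le(1-1/C_0)\|T\|$.

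Put $o_j=\log(\sup u_j/\inf u_j)$. The configuration is *$a$-flat to depth $J$* if $o_j\le a$ for all $j\le J$ and $|\rho_\eta-1|\le\delta$ everywhere, where $\delta\asymp\nu^{-1/20}$. A $1$-flat configuration is tame with no bad cells, and has $\varpi\le C\delta$.

The next three results are proved in Appendices B, D and E.

**Lemma 1 (Kernel Bound).** *Let $\eta$ be tame to depth $J\le R^2$. Define*
$$\lambda=\|u_J\|_\infty^{1/J},\qquad Z=\sum_{0\le j<J}\lambda^{-j}\|u_j\|_\infty,\qquad h=Z^{-1}\sum_{0\le j<J}\lambda^{-j}u_j.$$
*With constants depending only on $d,n_1,C_0$, we have $\|T\|\le\lambda\asymp1$ and*
$$\|u_j\|_\infty\asymp\lambda^j\quad(j\le J),\qquad T_j(x,y)\le C\lambda^jj^{-d/2}\quad(1\le j\le2J).\tag{3}$$
*Moreover $0<h\le1$, $h\ge1/C_0$ on good cells, and*
$$0\le\lambda h-Th\le CJ^{-1}(1-u_J/\lambda^J).\tag{4}$$

We will also use the following identity, which is checked by expanding the square:
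$$\mathcal Q(f):=\langle hf,(\lambda-T)hf\rangle=\frac12\iint K(x-y)h(x)h(y)(f(x)-f(y))^2\,d\mu\, d\mu+\int f^2h(\lambda h-Th)\,d\mu.\tag{5}$$

**Proposition 1 (Induction on Depth).**

*(a) Let $d\le3$ and $\sqrt k\le R\le\nu^3$, and put $\Theta_k=(R^2/k)^{d/44}k^{1-d/4}\nu^{-1/2}$. Suppose $\Theta_k$ is below a small constant and $\nu^{-1/30}\le a\le1$. Then $\eta$ is $a$-flat to depth $k$, except with probability $C(\Theta_k/a)^{22}+e^{-\sqrt\nu}$.*

*(b) Let $d=4$, $k\le R$ and $\log R=o(\sqrt\nu)$. Then w.h.p. $\eta$ is $o(1)$-flat to depth $k$.*

*(c) Let $d\ge5$, $k\le R$, $R\to\infty$ and $R^d\le e^{s\nu}$ with $0<s<I_d$. Then w.h.p. $\eta$ is tame to depth $k$, and $\|u_j\|_\infty\asymp m_j$ for all $j\le k$. The constants depend only on $d$ and $s$.*

**Proposition 2 (Linearization).** *Suppose $\sigma_k\to0$ and $R/\sqrt k\to\infty$. Suppose also that either $\eta$ is w.h.p. $o(1)$-flat to depth $k$, or $d\ge5$ and the conclusion of Proposition 1(c) holds. Then $\|u_k\|_\infty\le Cm_k$ w.h.p.*

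*Moreover, add a node at the origin, and give all nodes i.i.d. features from a fixed law with mean $M$ and covariance $\Gamma$. Then the law of $\sigma_k^{-1}(T^kX(0)/m_k-M)$ is within $o(1)$ of $N(0,MM^T+\gamma_k\Gamma)$ in bounded-Lipschitz distance.*

### A.1 Reduction to One Node

Let $\Phi_\ell$ be the embedding of a node added at the origin of $\mathbb R^d$ when all features come from class $\ell$.

In the original model, $\phi_i^{(k)}$ depends only on the ball of radius $k\varepsilon_n\to0$ around $x_i$. Outside a set of centers of vanishing volume, this ball lies in one class region. Disjoint balls are independent. The one- and two-point Mecke formulas [19, Chapter 4] therefore show that
$$\frac1n\sum_{i:z_i=\ell}f(\phi_i^{(k)})$$
has mean $\pi_\ell\mathbb Ef(\Phi_\ell)+o(1)$ and variance $o(1)$, uniformly over measurable $f$ with $|f|\le1$.

For scalar features, apply this to open and closed half-lines at finitely many quantiles. It follows that the distribution functions are uniformly close. It thus suffices to prove both theorems for the law of $\Phi_\ell$.

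### A.2 Proof of Theorem 1

We first transfer the limit in Proposition 2 from a torus to $\mathbb R^d$.

For $d\ge4$, take $R=\max(\nu,(4r_0+1)k)$. Walks of length $k$ cannot distinguish this torus from $\mathbb R^d$, and Propositions 1 and 2 apply.

For $d\le3$, put $r=1/\sigma_k\to\infty$, and let $B_s$ be the centered cube of side $s\sqrt k$. The *main torus* is $B_{4r}$ with opposite faces identified. It has $\Theta_k\asymp\sigma_k^{1-d/22}\to0$, so Propositions 1(a) and 2 apply to it. Let $\lambda$ be its rate at depth $k$, as in Lemma 1. If $r>r_0\sqrt k$, walks again cannot distinguish it from $\mathbb R^d$. We may therefore assume $r\le r_0\sqrt k$, so that $k\to\infty$.

*Norms of larger cubes.* Let $s$ run through $r,2r,4r,\dots$, up to the first value exceeding $4r_0\sqrt k$. On the torus built from $B_{4s}$, use depth $k_s=\lceil k/s\rceil$. There
$$\Theta_{k_s}^{22}\le Cs^{3d/2-22(1-d/4)}\le C/s.$$
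Hence w.h.p. all these tori are $1$-flat to their respective depths. Let $\lambda_s$ be their rates.

Apply (5) on such a torus to a function $0\le f\le1$ that is supported in $B_1$, equals one on $B_{1/2}$, and is $C/\sqrt k$-Lipschitz. By (4), $\mathcal Q(f)\le C(s/k)\|hf\|^2$. Consequently
$$\Lambda(B_{2s})\le\lambda_s\le\Lambda(B_1)+Cs/k\le\lambda(1+Cs/k).\tag{6}$$

*Comparison of embeddings.* Carne's identity [20] states that $t^k=\mathbb E\,\mathcal T_{|Y|}(t)$, where $Y$ is a sum of $k$ independent random signs and $\mathcal T_j$ is the Chebyshev polynomial of degree $j$.

Suppose two graphs with features agree within $D$ hops of $B_1$, and their operators $T',T''$ have norm at most $\Lambda$. Apply the identity to $T'/\Lambda$ and $T''/\Lambda$. The terms with $|Y|\le D$ agree on $B_1$, and $|\mathcal T_j|\le1$ on $[-1,1]$. Hoeffding's inequality gives
$$\|1_{B_1}(T'^kX'-T''^kX'')\|\le2\Lambda^ke^{-D^2/2k}(\|X'\|+\|X''\|).$$

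Use this with $D=cs\sqrt k$ for each pair $(B_s,B_{2s})$, and once more for $B_r$ and the main torus. The last cube contains every walk of length $k$ from $B_1$. Also $\mathbb E\|X1_{B_{4s}}\|^2\le Cs^d|B_1|$, and $\lambda^k\le Cm_k$ w.h.p. By (6), the root-mean-square difference over $B_1$ between $T^kX$ on $\mathbb R^d$ and on the main torus is
$$O_{\mathbb P}\Big(m_k\sum_ss^{d/2}e^{Cs-cs^2}\Big)=o_{\mathbb P}(\sigma_km_k).$$
Average a bounded Lipschitz test function over the nodes of $B_1$ and use the Mecke formula in both models. This transfers the limit to $\mathbb R^d$.

Finally, in every dimension, the case $X\equiv1$ shows that $b_k=\nu^km_k(1+o(\sigma_k))$, because $N(0,1)$ has the unique median zero. So $\nu^km_k$ may be replaced by $b_k$. ∎

### A.3 Proof of Theorem 2

**Part (a).** Suppose $(W_k-\alpha_n)/\beta_n$ converges to $N(0,1)$, with $\beta_n>0$. Since $W_k\ge0$, we must have $\alpha_n/\beta_n\to\infty$. Hence $W_k/b_k\to1$ in probability.

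If no $t_0$ existed, this would happen along sequences with limits $t=t_m\downarrow0$. Along the $m$th sequence, $\sigma_k\asymp t_m^{1-d/4}$ is bounded below. We can therefore select from it a pair $(\nu,k)$ with
$$\nu\ge m,\qquad k\le2t_m\nu^{2/(4-d)},\qquad \mathbb P(|W_k/b_k-1|>\sigma_k/m)<1/m.$$
These pairs contradict the CLT for $W_k$ just proved.

**Part (b)** uses a deterministic inequality.

**Lemma 2.** *In a locally finite graph, let $W_j(x)$ count the walks of length $j$ from a non-isolated vertex $x$. Let $N$ be the number of vertices within $k$ hops of $x$. Then for all $m\ge1$,*
$$W_{k+2m}(x)\ge W_k(x)\,\big(W_k(x)/\sqrt N\big)^{2m/k}.$$

*Proof.* A uniformly chosen walk $(Y_0,\dots,Y_k)$ from $x$ is a Markov chain. Its marginals are $p_j(y)=A^j(x,y)W_{k-j}(y)/W_k(x)$. In this proof, inner products use counting measure and $H$ is Shannon entropy. Jensen's inequality under the law of $(Y_j,Y_{j+1})$ gives
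$$\log\langle\sqrt{p_j},A\sqrt{p_{j+1}}\rangle\ge H(Y_{j+1}\mid Y_j)+\tfrac12H(Y_j)-\tfrac12H(Y_{j+1}).$$
The right sides sum to $\log W_k(x)-\frac12H(Y_k)$. So some $j$ satisfies $\|A\sqrt{p_j}\|\ge(W_k(x)/\sqrt N)^{1/k}$. Symmetry of $A$, the AM–GM inequality, and Jensen's inequality for the spectral measure now give
$$W_{k+2m}(x)=\sum_{y,y'}A^j(x,y)A^{2m}(y,y')W_{k-j}(y')\ge W_k(x)\langle\sqrt{p_j},A^{2m}\sqrt{p_j}\rangle\ge W_k(x)\|A\sqrt{p_j}\|^{2m}.\qquad∎$$

*A trap is within reach.* Work on $\mathbb R^d$. Choose a trap $\rho$ and numbers $s_1,s_2$ with $\operatorname{Ent}(\rho)<s_1<s_2<c_*d$. Replacing $\rho$ by $\rho\vee1$, we may assume $\rho\ge1$. For some $\gamma>0$ and every large enough centered cube of cells $Q$, we have $\Lambda[\rho1_Q]>1+4\gamma$.

Averaging $\rho$ over fine cells does not increase its entropy. It changes $\Lambda[\rho1_Q]$ by $o(1)$ as $\delta\to0$, since the kernels converge in Hilbert–Schmidt norm. Fix $\delta$ small. By Stirling's formula, with probability at least $e^{-s_1\nu}$ each fine cell $f\subset Q$ holds exactly $\lceil\nu\int_f\rho\rceil$ nodes. On that event, (2) gives $\Lambda(Q)\ge1+3\gamma$. By independence, the centered cube of volume $e^{s_2\nu}$ w.h.p. contains a translate of $Q$ on which this occurs.

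Mark the empty cells bad. For a large constant $n_1$, w.h.p. every window in the doubled cube has at most $n_1$ bad cells. Take $Q$ large enough that each translate contains a block and its shell. W.h.p. no cell within any fixed distance of the origin is empty. Following shells, we see that every node $x$ in the origin's cell is within $D_1=Ce^{s_2\nu/d}$ hops of every node of the trap.

From the node where the Perron vector of the trap is largest, there are at least $(\nu(1+3\gamma))^j$ walks of each length $j$. Since $D_1\log\nu=o(k)$, we get $u_k(x)\ge(1+2\gamma)^k$. W.h.p. the number $N$ in Lemma 2 is at most $C\nu k^d=e^{o(k)}$. Thus $u_{k+2m}(x)\ge(1+\gamma)^{2m}u_k(x)$.

For fixed $m$, the law of large numbers gives $u_{2m}\le2$ on the origin's cell w.h.p. As $u_{k+2m}=T^{2m}u_k$, there is a node $y$ with
$$|y-x|\le2mr_0,\qquad u_k(y)\ge\tfrac12(1+\gamma)^{2m}u_k(x).\tag{7}$$

*Nearby nodes have comparable counts.* Since $\log k=O(\nu)$, w.h.p. $u_1\le C$ within distance $2r_0k$ of the origin. In any fixed bounded region, w.h.p. every cell has at least half its expected mass.

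For nodes $y,y'$ in such a region, put $t=\lceil C(1+|y-y'|)\rceil$. Following a chain of cells gives $T_t(y,\cdot)\ge c^tK(y'-\cdot)$. Hence
$$c^tu_k(y')\le u_{k-1+t}(y)\le C^tu_k(y).$$
So $|\log u_k(y)-\log u_k(y')|\le C(1+|y-y'|)$, where $C$ does not depend on the region.

*Conclusion.* Let $P$ be the law of $\log(W_k/\nu^k)$. By the Mecke formula, the expected number of nodes in a set $U$ with $\log u_k\in E$ is $\nu|U|P(E)$.

Suppose $P([\beta,\beta+1])\ge p>0$ along a subsequence, where $\beta=\beta_n$. The number of nodes in the origin's cell concentrates. So with probability at least $p/2$, that cell contains a node $x$ with $\log u_k(x)\in[\beta,\beta+1]$.

Fix a large $m$. By (7) and the comparison above, with probability at least $p/3$ the ball of radius $Cm$ then contains at least $c\nu m^d$ nodes satisfying $\log u_k-\beta\in[cm,Cm]$. Therefore
$$P(\beta+[cm,Cm])\ge c'p$$
for all large $n$ in the subsequence, with constants independent of $m$. Choosing more than $1/(c'p)$ values of $m$ with disjoint intervals gives a contradiction. We conclude that
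$$\sup_{b>0}\mathbb P(b\le W_k\le Db)\to0\quad\text{for every }D>1.\tag{8}$$
Appendix A.1 finishes the proof. ∎

## B Proof of Lemma 1

The pointwise bounds on $h$ follow from its definition. Telescoping gives
$$\lambda h-Th=\lambda Z^{-1}(1-u_J/\lambda^J)\ge0.$$
The Schur test then gives $\|T\|\le\lambda$. A good cell is a clique, so $\lambda\ge c$. Also $\lambda\le\|u_1\|_\infty\le C$.

A positive fraction of the cells are good. Hence, for $j\le J$,
$$cR^d\|u_j\|_\infty\le\langle u_j,h\rangle=\langle1,T^jh\rangle\le C\lambda^jR^d.$$
The matching lower bound on $\|u_j\|_\infty$ follows from $\lambda^J\le\|u_j\|_\infty\|u_{J-j}\|_\infty$. Thus $Z\asymp J$, and (4) holds.

**A Nash inequality.** If no cell is bad, take the blocks to be single cells and put $S_B=B$. Otherwise use the shells defined above. Let $\bar f(B)$ be the $\mu$-average of $f$ on $S_B$.

For blocks sharing a face, $S_B\cup S_{B'}$ is a connected union of boundedly many good cells. On it $h\ge1/C_0$, and touching cells are completely joined. Comparing values of $f$ along chains of cells, and using (5), gives
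$$\sum_B\int_{S_B}(f-\bar f(B))^2d\mu+\sum_{B\sim B'}(\bar f(B)-\bar f(B'))^2\le C\mathcal Q(f).\tag{9}$$

If there are bad cells, condition 3 of Definition 1 gives $\|hf1_{\hat B}\|^2\le C\mathcal Q(f1_{\hat B})$. In (5) for $f1_{\hat B}$, an edge from $x\in\hat B$ to $y\in S_B$ carries the term $f(x)^2\le2(f(x)-f(y))^2+2f(y)^2$. All other nonzero terms also occur in $\mathcal Q(f)$. The boxes have bounded overlap, so summing over $B$ yields
$$\|hf\|^2\le C\mathcal Q(f)+C\sum_B\int_{S_B}f^2d\mu\le C\mathcal Q(f)+C\sum_B\bar f(B)^2.$$
If there are no bad cells, this is immediate from (9).

On the discrete torus of blocks, the Poincaré inequality on boxes of side about $r$ gives, for $1\le r\le R$,
$$\sum_B\bar f(B)^2\le Cr^2\sum_{B\sim B'}(\bar f(B)-\bar f(B'))^2+Cr^{-d}\Big(\sum_B|\bar f(B)|\Big)^2.$$
With $g=hf$ and $\bar T=T/\lambda$, we obtain
$$\|g\|^2\le Cr^2\langle g,(1-\bar T)g\rangle+Cr^{-d}\langle|g|,h\rangle^2.\tag{10}$$

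**Iteration.** Fix $x$, and put $g_i=\bar T^iK(x-\cdot)\ge0$ and $E_i=\|g_i\|^2$. Then $E_i\le E_0\le C$ and $\langle g_i,h\rangle\le C$. For $g=g_i+g_{i+1}$ we have $\|g\|^2\ge E_i$ and
$$\langle g,(1-\bar T)g\rangle=\langle g_i,(1+\bar T)(1-\bar T^2)g_i\rangle\le2(E_i-E_{i+1}).$$
So (10) implies $E_{i+1}\le(1-c/r^2)E_i+Cr^{-d-2}$. Iterating,
$$E_i\le e^{-ci/r^2}E_{\lfloor i/2\rfloor}+Cr^{-d}.$$
For $i\ge C_1$ take $r^2=i/C_1$, with $C_1\ge1$ so large that the exponential is at most $4^{-d}$. Induction gives $E_i\le C(1+i)^{-d/2}$ for $i\le R^2$.

Finally, $T_i(x,\cdot)=\lambda^{i-1}g_{i-1}$ and $T_{i+i'}(x,y)=\langle T_i(x,\cdot),T_{i'}(y,\cdot)\rangle$. Cauchy–Schwarz proves (3) for $j\ge2$, and the case $j=1$ is trivial. ∎

## C Concentration of Walk Counts

For $F=u_j(x)$ and $y\in\eta$, put
$$\alpha_y=\frac1\nu\sum_{i=1}^jT_i(x,y)u_{j-i}(y),\qquad |\alpha|^2=\sum_{y\in\eta}\alpha_y^2.$$
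Thus $\nu^j\alpha_y$ counts the visits to $y$ made by all walks of length $j$ from $x$. If $F$ is an average of $u_j$ over finitely many fixed points, we average $\alpha$ in the same way.

A walk in $\eta$ that is absent from another configuration $\zeta$ must visit $\eta\setminus\zeta$. Hence
$$F(\eta)-F(\zeta)\le\sum_{y\in\eta\setminus\zeta}\alpha_y(\eta).\tag{11}$$

Suppose $\eta$ is tame to depth $j$. For a single point, (3) and (1) give
$$|\alpha|^2\le\frac{C\lambda^{2j}}{\nu}\sum_{i,i'\le j}\lambda^{-i-i'}T_{i+i'}(x,x)\le C\sigma_j^2\|u_j\|_\infty^2.\tag{12}$$

Now let $d\ge5$, and let $F$ be an average over $n_0$ points in distinct cells. The average of the functions $K(x-\cdot)$ has norm at most $Cn_0^{-1/2}$. By $\|T\|\le\lambda$ and (3), the average of $\lambda^{-i}T_i(x,\cdot)$ has norm at most $C\min(n_0^{-1/2},i^{-d/4})$. Summing over $i$ gives
$$|\alpha|\le Cn_0^{2/d-1/2}\nu^{-1/2}\|u_j\|_\infty.\tag{13}$$

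**Lemma 3.** *Let $m>0$ be a median of $F$. Suppose $\mathbb P(\mathcal G)\ge3/4$, and $|\alpha|\le v\max(F,m)$ on $\mathcal G$. Then for $0<a\le1$,*
$$\mathbb P(\mathcal G,\ |F/m-1|>a)\le6e^{-a^2/16v^2}.$$

*Proof.* The convex distance to a set $\mathcal A$ of configurations is
$$d_T(\eta,\mathcal A)=\sup_{w\ge0,\ \sum_{y\in\eta}w_y^2\le1}\ \inf_{\zeta\in\mathcal A}\sum_{y\in\eta\setminus\zeta}w_y.$$
For a Poisson process of finite intensity, $\mathbb P(\mathcal A)\,\mathbb P(d_T(\eta,\mathcal A)\ge t)\le e^{-t^2/4}$ [17].

By (11), configurations in $\mathcal G\cap\{F>(1+a)m\}$ are at distance at least $a/2v$ from $\{F\le m\}$. Likewise, configurations in $\mathcal G\cap\{F\ge m\}$, an event of probability at least $1/4$, are at distance at least $a/v$ from $\{F<(1-a)m\}$. Add the two resulting bounds. ∎

## D Proof of Proposition 1

### D.1 Dimensions at Most Four

Let $\mathcal S$ be the event that $|\rho_\eta-1|\le\delta$ everywhere. A given fine cell violates this with probability at most $2e^{-c\nu^{7/10}}$, so $\mathbb P(\mathcal S^c)\le e^{-\sqrt\nu}$. On $\mathcal S$ we have $o_1\le C\delta$.

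Let $\mathcal G_J$ be the event that $\eta$ is $1$-flat to depth $J$. By (12) and Lemma 3, whenever $\mathbb P(\mathcal G_J)\ge3/4$,
$$\mathbb P(\mathcal G_J,\ |u_J(x)/m_J-1|>a)\le6e^{-ca^2/\sigma_J^2},\qquad0<a\le1.\tag{14}$$

**Part (a).** Put $p=22$ and $w_J=\min(|u_J/m_J-1|,1)$, and define
$$Y_J=1_{\mathcal G_J}\Big(J^{-d/2}\int w_J^p\,dx\Big)^{1/p}.$$
When (14) applies, it gives $(\mathbb EY_J^p)^{1/p}\le C\Theta_J$.

For $j\ge2$, let $J$ be the power of two with $2J\le j<4J$, and put $i=j-J\ge J$. Work on $\mathcal G_{j-1}$. The ratio $u_j(x)/u_i(x)$ is the average of $u_J$ under the probability measure $T_i(x,y)\mu(dy)/u_i(x)$. By (3), this measure gives each fine cell mass at most $CJ^{-d/2}\delta^d$.

Let $m'$ be the point of $[\inf u_J,\sup u_J]$ nearest to $m_J$. Then $u_J/m'\in[1/e,e]$ and $|u_J/m'-1|\le Cw_J$. By (2), $u_J/m'$ varies by at most $C\delta$ on each fine cell. Hölder's inequality gives
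$$\Big|\log\frac{u_j(x)}{m'u_i(x)}\Big|\le C(\delta+Y_J),\qquad\text{so}\qquad o_j\le o_{j-J}+C(\delta+Y_J).$$

Iterating down to $j=1$ uses each power of two at most twice. Put
$$U=C\delta\log(2k)+C\sum_{J\le k/2}Y_J,$$
where the sum runs over powers of two. On $\mathcal S\cap\{U\le1\}$, induction on $j$ shows that $o_j\le U$ for all $j\le k$.

The quantity $\Theta_J$ is proportional to a positive power of $J$, so $\sum_J\Theta_J\le C\Theta_k$. Also $k\le\nu^6$, so $\delta\log(2k)=o(\nu^{-1/30})$. Minkowski's and Markov's inequalities give the stated bound, provided $\mathbb P(\mathcal G_J)\ge3/4$ for all $J\le k/2$. When $\Theta_k$ is small, the bound with $a=1$ supplies this condition by induction on $k$.

**Part (b).** Choose $a\to0$ with $a^2/\sigma_k^2\gg\log(R\nu)$, which is possible by (1). Apply (14) at the center of every fine cell, and use (2). On $\mathcal G_j$, outside an event of probability $o(1/R)$, we get $o_j\le C(a+\delta)$. Then $o_{j+1}\le o_j+o_1\le1$, so $\mathcal G_{j+1}$ holds. Induct over $j\le k\le R$. ∎

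### D.2 Densities That Cost Less Than a Trap

For admissible $\rho$, put $u_0^\rho=1$ and $u_{j+1}^\rho=K*(\rho u_j^\rho)$.

**Lemma 4.** *Let $d\ge5$. Then $I_d>0$. For each $s'<I_d$ there are constants $M_0,n_1$ such that every admissible $\rho$ with $\operatorname{Ent}(\rho)\le s'$ satisfies the following.*

*(i) $u_j^\rho\le M_0$ for all $j$.*

*(ii) Apart from at most $n_1$ cells, every cell has $\rho$-average at least $1/2$, and $u_j^\rho\ge3/4$ on it for all $j$.*

*(iii) For every cube $Q$, $\Lambda[\rho1_Q]\le1-c$, where $c>0$ depends only on $d,s',|Q|$.*

*Proof.* Let $\|f\|_{[p]}$ be the $\ell^p$ norm of the suprema of $|f|$ over cells. We have $\|K_j\|_{[1]}\le C$ and $\|K_j\|_\infty\le Cj^{-d/2}$, so $\|K_j\|_{[12/7]}\le Cj^{-5d/24}$. Thus $G=\sum_{j\ge1}K_j$ has $\|G\|_{[12/7]}<\infty$. We also write $G$ for convolution with this kernel.

Put $V=(\rho-1)_+$, and let $v$ be the sequence of integrals of $|\rho-1|$ over cells. Jensen's inequality, applied to $\rho\vee1$ and $\rho\wedge1$, shows first that $v$ is bounded and then that $\|v\|_{\ell^2}^2\le C\operatorname{Ent}(\rho)$. The inequalities of Hölder and Young give
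$$\|GVf\|_{[p']}\le C\|f\|_{[p]}\ \ \Big(\tfrac1{p'}=\tfrac1p+\tfrac1{12},\ p\ge2\Big),\qquad \|\sqrt Vf\|_{L^2(dx)}\le C\|f\|_{[4]}.\tag{15}$$
They also show that the Birman–Schwinger operator $\mathsf B=\sqrt VG\sqrt V$ on $L^2(dx)$ has norm at most $C\|v\|_{\ell^2}$.

By induction, $u_j^\rho\le\sum_{m\ge0}(GV)^m1$. Three applications of (15) bound the first four terms uniformly, and show that $f=(GV)^31$ has $\|f\|_{[4]}\le C$. For the remaining terms,
$$(GV)^{m+4}1(x)=\int G(x-y)\sqrt{V(y)}\,(\mathsf B^m\sqrt Vf)(y)\,dy\le C\|\mathsf B\|^m.$$
So $u_j^\rho$ is uniformly bounded whenever $\|\mathsf B\|\le1-c$.

This holds in particular when the entropy is small. The Schur test gives $\Lambda[\rho]^j\le\|u_j^\rho\|_\infty$, so such a density is not a trap. Hence $I_d>0$.

For (i), choose $\kappa>1$ with $\kappa^2s'<I_d$. The function $((1+t)\log(1+t)-t)/t^2$ decreases for $t>0$. Therefore $\rho'=1+\kappa V$ has entropy at most $\kappa^2s'$, and $\Lambda[\rho']\le1$.

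For $0<t<1$ put $G^{(t)}=\sum_{j\ge1}t^jK_j$. Expanding $\rho'=1+\kappa V$ gives an identity between nonnegative kernels:
$$\sum_{m\ge1}\big(\kappa\sqrt VG^{(t)}\sqrt V\big)^m=\kappa\sum_{j\ge0}t^{j+1}\sqrt VK(\rho'K)^j\sqrt V.$$
The right side is a bounded operator. So the symmetric operator $\kappa\sqrt VG^{(t)}\sqrt V$ has bounded powers, and hence norm at most one. Letting $t\uparrow1$ gives $\|\mathsf B\|\le1/\kappa$, which proves (i).

For (ii), induction gives $u_j^\rho\ge u_j^{\rho\wedge1}\ge1-G*(1-\rho)_+$. As in (15), $\|G*(1-\rho)_+\|_{[12]}\le C$. Together with the bound on $\|v\|_{\ell^2}$, this limits the number of exceptional cells.

For (iii), multiplying $\rho$ by $1+t$ on $Q$ raises its entropy by at most $C(s',|Q|)\,t$ for $0<t\le1$. For a small fixed $t$ the result is not a trap, so $(1+t)\Lambda[\rho1_Q]\le1$. ∎

### D.3 Dimensions at Least Five

Fix $s'\in(s,I_d)$, and take $M_0,n_1$ from Lemma 4. We will choose four constants in this order: $a$ small, $n_0$ large, $t$ large, and $\delta$ small. The constants $c,C$ below do not depend on them.

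**The first $t$ layers.** For a fine cell, let $E$ be $\nu$ times the entropy of $\rho_\eta$ on that cell. Poisson Chernoff bounds give $\mathbb P(E\ge x)\le2e^{-x}$. Hence $\mathbb Ee^{\beta E}$ is bounded uniformly in $\nu$ for each $\beta<1$. Take $\beta s'>s$. Independence and a union bound show that w.h.p. $\rho_\eta$ has entropy at most $s'$ in every cube of any fixed size. We use cubes large enough to contain a window with a margin of $(t+1)r_0$.

The inequality $\beta\rho\le(\rho\log\rho-\rho+1)+e^\beta-1$ holds for every $\beta>0$. It shows that all cell masses are at most $C$. It also shows that $\varpi$ is bounded by a deterministic function of $\delta$ that tends to zero.

Extend $\rho_\eta$ by one outside such a cube, obtaining an admissible $\rho$. The map $\tau$ and induction on $j$ give $|u_j-u_j^\rho|\le C^t\varpi$ on the window for all $j\le t$.

Mark a cell bad if it has less than half its expected mass, or if $u_j<1/2$ somewhere on it for some $j\le t$. The law of large numbers on a large fixed cube gives $\|T\|\ge1-o_{\mathbb P}(1)$, and shows that the origin's cell is w.h.p. good. For $\delta$ small, Lemma 4 and (2) therefore give an event $\mathcal S$, of probability tending to one, on which:

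- conditions 1 and 3 of Definition 1 hold, with constants depending only on $d,s'$;
- $u_j\le M_0+1$ for all $j\le t$;
- $\varpi\le a$, and the origin's cell is good.

**The induction hypothesis.** Let $\mathcal G_J$ be the event that $\mathcal S$ holds and
$$\|u_j/m_{j-t}-u_t\|_\infty\le1/4\qquad\text{for all }t\le j\le J.$$
For $J\le t$ this is just $\mathcal S$. On $\mathcal G_J$, for each $j\le J$, the ratio $u_j/m_{(j-t)_+}$ is at most $M_0+2$ everywhere and at least $1/4$ on good cells. So $\eta$ is tame to depth $J$, with constants independent of $t$.

If $\mathbb P(\mathcal G_J)\ge3/4$, taking medians at the origin gives $m_j\asymp m_{(j-t)_+}$. Hence $\|u_j\|_\infty\asymp m_j$ on $\mathcal G_J$.

**Few cells deviate.** Suppose $\mathbb P(\mathcal G_j)\ge3/4$. Let $F$ be the average of $u_j$ over $n_0$ fine-cell centers in distinct cells. Applying (12) and Lemma 3 at each of these points shows that the median of $F$ is $(1+o(1))m_j$. Then (13) and Lemma 3 give
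$$\mathbb P(\mathcal G_j,\ |F/m_j-1|>a)\le6\exp(-ca^2n_0^{1-4/d}\nu)\le6e^{-3s\nu},$$
once $n_0$ is large enough. This choice does not depend on $t$ or $\delta$.

Call a cell *deviant* if $|u_j/m_j-1|>a$ at one of its fine-cell centers. Let $\mathcal F_j$ be the event that some ball of radius $tr_0$ meets $2n_0$ deviant cells. On this event, $n_0$ of those cells deviate in the same direction. There are at most $C(t,\delta,n_0)e^{s\nu}$ choices for the corresponding points, so
$$\mathbb P(\mathcal G_j\cap\mathcal F_j)\le C(t,\delta,n_0)\,e^{-2s\nu}.\tag{16}$$

**Closing the induction.** Let $J\ge t$ and $j=J+1-t$, and work on $\mathcal G_J\setminus\mathcal F_j$. By (2), $|u_j/m_j-1|\le Ca$ outside the deviant cells. On those cells it is at most $C$. Since $\lambda^t\asymp\|u_t\|_\infty\le C$, (3) gives $T_t(x,y)\le Ct^{-d/2}$. Thus, for every $x$,
$$\Big|\frac{u_{J+1}(x)}{m_j}-u_t(x)\Big|\le\int T_t(x,y)\Big|\frac{u_j(y)}{m_j}-1\Big|\,\mu(dy)\le Ca+Cn_0t^{-d/2}\le\frac14,$$
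by our choices of $a$ and $t$. So $\mathcal G_{J+1}$ holds.

Summing (16) over at most $k\le e^{s\nu}$ steps shows inductively that $\mathbb P(\mathcal G_J)=1-o(1)$, uniformly in $J\le k$. ∎

## E Proof of Proposition 2

Here $K_j$ and $G_k$ denote the periodized kernels. Since $R/\sqrt k\to\infty$, the Gaussian bound on $K_j$ shows that this changes $\sigma_k$ and $\gamma_k$ by factors $1+o(1)$. Take $\lambda$ and $h$ from Lemma 1 with $J=k$.

**Step 1: The good event.** In the flat case, $h=1+o(1)$ uniformly, so $u_j\le(1+o(1))\lambda^j$. Combining this with $\lambda^k\le\|u_j\|_\infty\|u_{k-j}\|_\infty$ and flatness gives
$$u_j(x)=(1+o(1))\lambda^j\quad\text{uniformly in }x\text{ and }j\le k.$$
Lemma 3 gives $u_k(0)/m_k\to1$ in probability. Hence w.h.p. $\lambda^j=(1+o(1))m_k^{j/k}$ for all $j\le k$. Taking medians, $\lambda^j=(1+o(1))m_j$.

In both cases of the proposition, there is thus an event $\mathcal G$ of probability $1-o(1)$ on which $\eta$ is tame and $\lambda^j\asymp m_j$ for all $j\le k$. This proves the first assertion.

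**Step 2: The influence of a node is nearly deterministic.** Put
$$e_i(y)=T_i(0,y)u_{k-i}(y)/m_k-K_i(y).$$
We claim that
$$\mathbb E\,1_{\mathcal G}\Big\|\sum_{i\le k}e_i\Big\|^2=o(\nu\sigma_k^2).\tag{17}$$
On $\mathcal G$ we have $\int|e_i|\,d\mu\le C$ and $\|e_i\|_\infty\le Ci^{-d/2}$. Therefore
$$|\langle e_i,e_{i'}\rangle|\le C(i+i')^{-d/2}.\tag{18}$$

First fix $i$. The law of large numbers, which is uniform over balls in a bounded region, gives $T_i(0,\cdot)\to K_i$ uniformly and $u_i(0)\to1$, in probability. By Lemma 3 at finitely many points and the local form of (2), $u_{k-i}/m_{k-i}\to1$ in probability uniformly on bounded sets. The identity $u_k=T^iu_{k-i}$ then gives $m_k/m_{k-i}\to1$. So $\|e_i\|\to0$ in probability.

For $d\ge5$ the bound (18) is summable, and (17) follows. For $d\le4$ we are in the flat case, and we show that
$$\max_{i\le k}\ i^{d/2}\,\mathbb E\,1_{\mathcal G}\|e_i\|^2\to0.\tag{19}$$

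The map $f\mapsto\sqrt{\rho_\eta}\,(f\circ\tau)$ embeds $L^2(\mu)$ isometrically in $L^2(dx)$. It carries $h$ to a function $\tilde h=1+o(1)$. It carries $T/\lambda$ to the operator $S$ with kernel
$$\lambda^{-1}\sqrt{\rho_\eta(x)\rho_\eta(y)}\,K(\tau x-\tau y).$$
Since $\lambda=1+O(\delta)$, this kernel lies between $(1-o(1))K_-$ and $(1+o(1))K_+$.

The Dirichlet forms of $K_\pm$ agree with that of $K$ up to factors $1+O(\delta)$. Indeed, their Fourier multipliers satisfy
$$\int(K_+-K_-)(y)(1-\cos\omega\cdot y)\,dy\le C\delta\min(|\omega|^2,1)\le C\delta(1-\hat K(\omega)).$$
By (4) and flatness, $0\le\tilde h-S\tilde h\le o(1/k)$. Identity (5), written for $S$ and $\tilde h$, now gives the quadratic form bounds
$$(1-o(1))\,[1+i(1-K)]\le\tilde h\,[1+i(1-S)]\,\tilde h\le(1+o(1))\,[1+i(1-K)],$$
uniformly in $i\le k$. Inverting, we find that $[1+i(1-S)]^{-1}-[1+i(1-K)]^{-1}\to0$ in operator norm, uniformly in $i$.

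The Schur test gives $\|S-K\|\to0$, so both spectra lie in $[-1+c,1]$. On that interval write $x^i=\psi_i((1+i(1-x))^{-1})$, and extend $\psi_i$ continuously by a constant to $[0,1]$. As $i\to\infty$, $\psi_i(t)\to e^{1-1/t}$ uniformly. The family $(\psi_i)$ is therefore precompact in $C[0,1]$. Polynomial approximation yields
$$\max_{i\le k}\|S^i-K^i\|\to0.$$

For $i\ge2$, factor each power into two halves and use (3). This bounds the trace norms of $S^i$ and $K^i$ by $CR^di^{-d/2}$. The squared Hilbert–Schmidt norm is at most the operator norm times the trace norm, so $\|S^i-K^i\|_{\rm HS}^2=o(R^di^{-d/2})$.

Moving an argument within its fine cell, or replacing $\rho_\eta$ by one, changes these kernels by at most $C\delta i^{-d/2}$. Their rows are bounded in $L^1$. Hence, on the flat event,
$$R^{-d}\int\|\lambda^{-i}T_i(x,\cdot)-K_i(x-\cdot)\|^2dx=o(i^{-d/2}).$$
The law of the integrand does not depend on $x$. So its value at $x=0$ is $o_{\mathbb P}(i^{-d/2})$, uniformly in $i$. Together with Step 1 and (18), this proves (19).

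To deduce (17), fix $D>1$. By (19), Cauchy–Schwarz and (1), the pairs with $1/D\le i/i'\le D$ contribute $o(\nu\sigma_k^2)$. By (18), the other pairs contribute at most $C\nu\sigma_k^2/D$. Let $D\to\infty$.

**Step 3: Linearization.** Let $F=u_k(0)$, and write $\nabla_yF=F(\eta)-F(\eta\setminus\{y\})$. This counts each walk through $y$ once, whereas $\alpha_y$ counts it once per visit. Bonferroni's inequality gives
$$0\le\alpha_y-\nabla_yF\le\nu^{-2}\sum_{i<i'\le k}T_i(0,y)T_{i'-i}(y,y)u_{k-i'}(y).$$
We have $\nu^{-1}\sum_{i\le k}i^{-d/2}\le C\sigma_k^2$. So on $\mathcal G$, the computation in (12) bounds the sum of squares of these differences by $Cm_k^2\sigma_k^6$. With (17), we obtain
$$\mathbb E\,1_{\mathcal G}\sum_{y\in\eta}\big(\nabla_yF/m_k-G_k(y)/\nu\big)^2=o(\sigma_k^2).\tag{20}$$

Let $\mathcal D$ be the set of configurations with $|\alpha|\le C_2m_k\sigma_k$. By (12), we can choose $C_2$ so that $\mathcal G\subset\mathcal D$. The set $\mathcal D$ is closed under deleting nodes. Define
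$$\tilde F(\eta)=\max\{F(\zeta):\zeta\subset\eta,\ \zeta\in\mathcal D\}.$$
On $\mathcal G$, we have $\tilde F=F$ and $\nabla_y\tilde F=\nabla_yF$. For any $\eta$, a maximizer $\zeta$ gives $0\le\nabla_y\tilde F\le\alpha_y(\zeta)\mathbb 1\{y\in\zeta\}$. Thus $\sum_y(\nabla_y\tilde F)^2\le Cm_k^2\sigma_k^2$ for every configuration.

Also $\|G_k\|_\infty\le C\nu\sigma_k^2$, so $\nu^{-2}\sum_yG_k(y)^2$ has second moment at most $C\sigma_k^4$. It follows that (20) remains true with $\tilde F$ in place of $F$ and with the indicator removed.

The Poisson Poincaré inequality [19, Theorem 18.7], combined with the Mecke formula, states that $\operatorname{Var}\Psi\le\mathbb E\sum_{y\in\eta}(\nabla_y\Psi)^2$ for square-integrable $\Psi$. Apply it to $\Psi=\tilde F/m_k-\int G_k\,d\mu$. For a deterministic number $\beta$, we get
$$u_k(0)/m_k=\beta+\int G_k\,(d\mu-dx)+o_{\mathbb P}(\sigma_k).\tag{21}$$

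After division by $\sigma_k$, the integral is a centered compound Poisson variable with variance tending to one and jumps at most $C\sigma_k$. It therefore converges to $N(0,1)$. The left side of (21) has median one, so $\beta=1+o(\sigma_k)$.

**Step 4: Features and the added node.** Write $X_y=M+\chi_y$. Given $\eta$, the difference between $T^k\chi(0)/m_k$ and $\nu^{-1}\sum_yK_k(y)\chi_y$ has second moment at most $C\|e_k\|^2/\nu$. This is $o_{\mathbb P}(\sigma_k^2)$, by Step 2 for bounded $k$ and by (18) for $k\to\infty$. Hence
$$\frac{T^kX(0)}{m_k}-M=\frac1\nu\sum_{y\in\eta}\big(G_k(y)M+K_k(y)\chi_y\big)-kM+o_{\mathbb P}(\sigma_k).$$

The leading term is a centered compound Poisson vector with covariance $\sigma_k^2(MM^T+\gamma_k\Gamma)$. After division by $\sigma_k$, its jumps are at most $C\sigma_k(1+|\chi_y|)$. Since $\chi_y$ has a finite second moment, Lindeberg's condition holds, and we obtain the stated Gaussian approximation.

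It remains to add a node at the origin. The new walks are those that return to it. Put
$$\vartheta=\frac1\nu\sum_{i\le k}\lambda^{-i}T_i(0,0),$$
which is at most $C\sigma_k^2$ on $\mathcal G$. Split each new walk at its returns. On $\mathcal G$, their number divided by $\nu^k$ is at most
$$C\lambda^k\sum_{m\ge1}\vartheta^m\le Cm_k\sigma_k^2.$$
The features have a finite first moment, so these walks change $T^kX(0)/m_k$ by $O_{\mathbb P}(\sigma_k^2)=o_{\mathbb P}(\sigma_k)$. ∎
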